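\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}^K}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lr}[1]{\Bigl\lVert\,#1\,\Bigr\rVert_{L^r}}

\title{A Short Proof of the Oracle Inequality for\\ High-Dimensional Model Averaging via Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation is a standard way to choose model averaging weights. For general convex losses and misspecified high-dimensional candidate models, Wan, Fang and Jiang (2025) proved an oracle inequality for the $\ell_1$ error of these weights by means of restricted strong convexity. We give a short proof that needs no curvature of the empirical criterion. The gradient of the criterion is close to that of the population risk on the whole simplex, and comparing the two optimality conditions then gives the result. The resulting inequality is stronger than the original: one of its three terms and its cardinality restriction disappear, and no $\ell_1$ error bound is assumed for the candidate estimators. When correct models are among the candidates, the weight consistency theorem of the same paper follows in a few lines, without its additional assumptions.

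\medskip
\noindent\textbf{Keywords:} compatibility factor, cross-validation, model averaging, oracle inequality, uniform convergence of gradients.
\end{abstract}

\section{Introduction}

Model averaging deals with model uncertainty by taking a weighted combination of fitted candidate models. In the frequentist approach, the weights minimize an estimate of the prediction risk, such as a Mallows criterion \citep{hansen2007} or a cross-validation criterion \citep{hansen2012}.

Several studies have carried this approach to high-dimensional data. \citet{ando2014} screened and grouped the covariates before choosing weights by cross-validation. \citet{he2023} bounded the error of the estimated weights for survival data, with a bound that involves the gradient of the criterion. \citet{wan2025} treated general convex losses and penalized candidate estimators, and allowed more candidates than observations. Their main result, Theorem~1, is an oracle inequality for the $\ell_1$ distance between the cross-validation weights and any optimal weight vector. Its proof adapts the restricted strong convexity method of \citet{negahban2012}. More recently, \citet{yu2026} obtained non-asymptotic risk bounds for a different weight criterion under a restricted eigenvalue assumption. We know of no proof of the oracle inequality other than the original one.

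In this paper, we prove the inequality by a shorter route. The weights range over a simplex with $K$ vertices. For this reason, the sampling error of the gradient of the criterion has order $\sqrt{\log K/n}$ in the maximum norm, uniformly over all weights. This is the same order as at a single weight vector. We may therefore compare the empirical and population gradients \emph{at the estimated weights}, and then only the population risk needs curvature.

The ingredients of this argument come from earlier work. Combining population curvature with uniform control of the empirical gradient is the strategy of \citet{mei2018}, \citet{foster2018} and \citet{elsener2019} for nonconvex $M$-estimation. The closest of these in method is \citet{foster2018}, who apply the contraction inequality to gradients over an $\ell_1$ ball, with bounded covariates and a correctly specified model. \citet{koltchinskii2009} compared empirical and population first-order conditions on the simplex in the presence of an entropy penalty. \citet{li2020} showed that a simplex constraint alone can play the role of an $\ell_1$ penalty. Using the optimality condition to discard the nonzero population gradient in the present problem is due to \citet[Remark~1]{wan2025}.

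Our contributions are the following.
\begin{enumerate}
\item We prove Theorem~1 of \citet{wan2025} from two short lemmas and three textbook inequalities. The original proof also uses these three inequalities. No lemma of that paper is needed.
\item The same proof removes the third term of the bound, the restriction on the size of the oracle set, the smallness condition on the rate, and the $\ell_1$ part of the assumption on the candidate estimators.
\item Our bound holds for all optimal weight vectors on a single event. As a consequence, Theorem~4 of \citet{wan2025}, on weight consistency, needs no separate probabilistic argument.
\end{enumerate}

Section~\ref{sec:setup} recalls the estimator. Section~\ref{sec:theory} states the assumptions and results and compares them with the original ones. Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\medskip
\noindent{\sc Notation.} Let $[K]=\{1,\dots,K\}$. For a vector $v$, $\norm{v}_q$ is its $\ell_q$ (quasi-)norm, $\norm{v}_0$ counts its nonzero entries, and $v_S$ is its restriction to $S$. For a random variable $U$, put $\norm{U}_{L^r}=(\E|U|^r)^{1/r}$ and $\norm{U}_{\psi_j}=\inf\{t>0:\E\exp(|U/t|^j)\le2\}$ for $j=1,2$. For a random vector $V$, $\norm{V}_{\psi_2}$ is the supremum of $\norm{\ip{\theta}{V}}_{\psi_2}$ over unit vectors $\theta$. The constants $C$, $C_1$ and $\kappa$ are positive and depend only on the loss, the number of folds and the constants in Assumptions~\ref{as:loss}--\ref{as:fit}. The value of $C$ may differ between occurrences.

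\section{Model Averaging via Cross-Validation}\label{sec:setup}

Let $(Y_i,X_i)$, $i\in[n]$, be independent copies of $(Y,X)\in\mathcal Y\times\R^p$. The loss $L(y,\mu)$ is convex in $\mu$, and $L'$ and $L''$ denote its derivatives in $\mu$. Candidate model $k\in[K]$ uses the covariates in a given set $\mathcal A_k\subseteq[p]$. The weights lie in the simplex
\[
\W=\Bigl\{w\in[0,1]^K:\sum_{k=1}^Kw_k=1\Bigr\}.
\]

Fix $J\ge2$ and partition $[n]$ into folds $\I_1,\dots,\I_J$ of size $n_1=n/J$. Let $\hat\beta^{[-m]}_{(k)}\in\R^p$ be the fit of model $k$ to the $n_{-1}=n-n_1$ observations outside $\I_m$. In \citet{wan2025} this is a penalized empirical risk minimizer, but its form plays no role here. With $\hat B^{[-m]}=(\hat\beta^{[-m]}_{(1)},\dots,\hat\beta^{[-m]}_{(K)})$, the weight estimator $\hat w$ is any minimizer over $\W$ of
\[
CV(w)=\sum_{m=1}^J\sum_{i\in\I_m}L\bigl(Y_i,\ip{\hat B^{[-m]}w}{X_i}\bigr).
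\]

\section{Theoretical Results}\label{sec:theory}

The pseudo-true value $\beta^*_{(k)}$ minimizes $\E L(Y,\ip{\beta}{X})$ among vectors supported on $\mathcal A_k$. Put $B^*=(\beta^*_{(1)},\dots,\beta^*_{(K)})$. An \emph{optimal weight} $w^*$ is any minimizer over $\W$ of
\[
R^*(w)=\E L(Y,\ip{B^*w}{X}).
\]
Let $p_u=\max_k|\mathcal A_k|$, $s_u=\max_k\norm{\beta^*_{(k)}}_0$ and $h_{q,u}=\max_k\norm{\beta^*_{(k)}}_q$. Define
\[
a_q=\begin{cases}\sqrt{s_u},&q=0,\\ h_{q,u}^{q/2},&q\in(0,1],\end{cases}
\qquad
\eps_n=\sqrt{\frac{\log(pK)}{n}},
\qquad
T_{n,q}=a_q\,\eps_n^{1-q/2}.
\]

\subsection{All Candidate Models May Be Wrong}

We work under three assumptions.

\begin{assumption}\label{as:loss}
The function $\mu\mapsto\inf_{y}L''(y,\mu)$ is positive and continuous. For every $y$, the function $L'(y,\cdot)$ is $L_u$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:cov}
We have $\norm{X}_{\psi_2}\le K_x$ and $\norm{L'(Y,0)}_{\psi_2}\le K_y$. All eigenvalues of the covariance matrix of $X$ are at least $\kappa_l>0$.
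\end{assumption}

\begin{assumption}\label{as:fit}
We have $\max_k\norm{\beta^*_{(k)}}_2\le K_\beta$. There are constants $q\in[0,1]$ and $C_0$ such that, for each $k\in[K]$, $m\in[J]$ and $\delta\in(0,1)$, with probability at least $1-4\exp(-n_{-1}\delta^2)$,
\[
\norm{\hat\beta^{[-m]}_{(k)}-\beta^*_{(k)}}_2\le C_0\,a_q\Bigl(\delta+\sqrt{\frac{\log p_u}{n_{-1}}}\Bigr)^{1-q/2}.
\]
\end{assumption}

Assumptions~\ref{as:loss} and~\ref{as:cov} are those of \citet{wan2025}. Assumption~\ref{as:fit} is their Assumption~3 with its $\ell_1$ error bound deleted. They write that assumption for a sample of size $n$ and apply it in their proof to the training samples of size $n_{-1}$. We have stated it in the form in which it is applied.

For an optimal weight $w^*$ and a set $S\subseteq[K]$, their restricted set and compatibility factor are
\begin{align*}
\mathbb C(S,w^*)&=\bigl\{\Delta\in\W-w^*:\norm{\Delta_{S^c}}_1\le\norm{\Delta_S}_1+2\norm{w^*_{S^c}}_1\bigr\},\\
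\phi^2(S)&=\inf\Bigl\{\frac{|S|\,\norm{B^*\Delta}_2^2}{\norm{\Delta_S}_1^2}:\Delta\in\mathbb C(S,w^*),\ \Delta_S\ne0\Bigr\}.
\end{align*}
We take $\inf\emptyset=\infty$, and read an upper bound with a zero denominator as $+\infty$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:loss}--\ref{as:fit}, there is an event of probability at least $1-5J/(pK)$ on which the following holds. For every minimizer $\hat w$ of $CV$ and every optimal weight $w^*$,
\begin{equation}\label{eq:basic}
\norm{B^*(\hat w-w^*)}_2^2\le C_1T_{n,q}\norm{\hat w-w^*}_1,
\end{equation}
and, for every $S\subseteq[K]$,
\begin{equation}\label{eq:oracle}
\norm{\hat w-w^*}_1\le\max\Bigl\{16C_1\frac{|S|}{\phi^2(S)}T_{n,q},\ 4\norm{w^*_{S^c}}_1\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison of the statements]
Theorem~1 of \citet{wan2025} assumes $T_{n,q}\le c_1$ and fixes an optimal weight $w^*$. It states that, with probability at least $1-C/(pK)-Ce^{-cn}$,
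\begin{equation}\label{eq:original}
\norm{\hat w-w^*}_1\le C\frac{|S|}{\phi^2(S)}T_{n,q}+C\norm{w^*_{S^c}}_1+C\sqrt{\frac{|S|}{\phi^2(S)}\Psi_{n,q}\norm{w^*_{S^c}}_1}
\end{equation}
for all $S$ with $|S|\le c_2\phi^2(S)/\Psi_{n,q}$. Here $c,c_1,c_2$ are positive constants, $\Psi_{n,0}=T_{n,0}$, and $\Psi_{n,q}=\max\{T_{n,q},h_{q,u}^{2/(2-q)}\eps_n\}$ for $q>0$. For a suitable $C$, the right side of \eqref{eq:oracle} is at most the sum of the first two terms of \eqref{eq:original}. Hence Theorem~\ref{thm:main} implies their theorem in full.
\end{remark}

\begin{remark}[Comparison of the proofs]
The original proof controls the gradient of $CV$ at $w^*$ only, so it must also bound the curvature of $CV$ from below. It proves restricted strong convexity in $\R^p$ by truncation, symmetrization, contraction, bounded differences, peeling and rescaling. It then bounds the $\ell_1$ norms of the candidate fits, which introduces $\Psi_{n,q}$, transfers compatibility from $B^*$ to each $\hat B^{[-m]}$, and solves a quadratic inequality. In our proof, symmetrization and contraction are applied once, to the gradient. That one estimate replaces both the gradient bound at $w^*$ and the analysis of empirical curvature. The original proof also derives $\hat w-w^*\in\mathbb C(S,w^*)$ on a good event, by adding a penalty whose level tends to infinity. This inclusion holds for any two points of the simplex; see \eqref{eq:cone}.
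\end{remark}

\subsection{Some Candidate Models Are Correct}

Theorem~\ref{thm:main} does not require the candidates to be misspecified, and it allows the choice of $w^*$ to depend on the data. This gives weight consistency directly.

\begin{theorem}\label{thm:correct}
Let Assumptions~\ref{as:loss}--\ref{as:fit} hold, and let $\beta^*$ minimize $\E L(Y,\ip{\beta}{X})$ over $\R^p$. Suppose that $\beta^*_{(k)}=\beta^*$ for all $k$ in a nonempty set $\mathcal K\subsetneq[K]$. Let $\tilde\phi$ be the Euclidean distance from $\beta^*$ to the convex hull of $\{\beta^*_{(k)}:k\notin\mathcal K\}$. On the event of Theorem~\ref{thm:main},
\[
1-\sum_{k\in\mathcal K}\hat w_k\le\frac{2C_1T_{n,q}}{\tilde\phi^2}.
\]
\end{theorem}

With $\mathcal K$ the set of correct models, this is Theorem~4 of \citet{wan2025}, without their Assumption~7 and their condition $\Psi_{n,q}\le c_1\tilde\phi^2$. The two definitions of $\tilde\phi$ agree. They merge the correct models into one column $K^*$ of a matrix $\tilde B^*$, and minimize $\norm{\tilde B^*\Delta}_2/|\Delta_{K^*}|$ over differences $\Delta$ between a point of the simplex and its vertex $e_{K^*}$. The nonzero differences are the vectors $\alpha(v-e_{K^*})$, where $\alpha\in(0,1]$ and $v$ is a probability vector on the wrong models. For these the ratio equals $\norm{\tilde B^*v-\beta^*}_2$.

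\section{Concluding Remark}\label{sec:conclusion}

The oracle inequality and weight consistency are both deterministic consequences of \eqref{eq:basic}, which follows from one uniform bound on the gradient of the cross-validation criterion. We have not revisited the minimax lower bound, asymptotic optimality, inference or algorithmic results of \citet{wan2025}. In particular, \eqref{eq:oracle} has the same dependence on the compatibility factor as their upper bound, so it does not close the gap to their lower bound.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}\Large\bfseries Appendix\end{center}

Appendix~\ref{app:thm} proves the theorems. The two lemmas that it uses are stated in Appendix~\ref{app:lem} and proved in Appendix~\ref{app:prooflem}. Throughout, write
\[
G(\beta)=\E\bigl[L'(Y,\ip{\beta}{X})X\bigr],
\qquad
G_m(\beta)=\frac1{n_1}\sum_{i\in\I_m}L'(Y_i,\ip{\beta}{X_i})X_i,
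\]
and abbreviate $B_m=\hat B^{[-m]}$ and $T=T_{n,q}$. The bound $|L'(Y,\mu)|\le|L'(Y,0)|+L_u|\mu|$ justifies differentiation under the expectation, so
\[
\nabla R^*(w)=B^{*\top}G(B^*w),
\qquad
\frac1n\nabla CV(w)=\frac1J\sum_{m=1}^JB_m^\top G_m(B_mw).
\]

\section{Proof of Theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\Delta=\hat w-w^*$. We may assume $K\ge2$, since otherwise $\Delta=0$. Steps~1 and~2 prove \eqref{eq:basic} when $\eps_n\le T<1/2$, and Step~3 covers the other values of $T$. Step~4 deduces \eqref{eq:oracle}.

\medskip\noindent
\emph{Step 1: the two gradients are uniformly close.} Fix $m$ and apply Assumption~\ref{as:fit} with $\delta=2\eps_n<1$. Since $n_{-1}\ge n/2$, outside an event of probability at most $4K(pK)^{-2}$ we have
\begin{equation}\label{eq:fits}
\max_k\norm{\hat\beta^{[-m]}_{(k)}-\beta^*_{(k)}}_2\le4C_0T.
\end{equation}
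Condition on the observations outside $\I_m$, and suppose that \eqref{eq:fits} holds. Then $B_m$ is a fixed matrix whose columns have norm at most $K_\beta+2C_0$. By Lemma~\ref{lem:uniform}, with conditional probability at least $1-(pK)^{-2}$,
\[
\sup_{w\in\W}\norm{B_m^\top G_m(B_mw)-B_m^\top G(B_mw)}_\infty\le C\eps_n\le CT.
\]
Moreover, for $w\in\W$, the $k$th coordinate of $B_m^\top G(B_mw)-B^{*\top}G(B^*w)$ is
\[
\ip{\hat\beta^{[-m]}_{(k)}-\beta^*_{(k)}}{G(B_mw)}+\ip{\beta^*_{(k)}}{G(B_mw)-G(B^*w)}.
\]
Its absolute value is at most $CT$ by \eqref{eq:fits} and Lemma~\ref{lem:population}(i), because $\norm{B_mw}_2\le K_\beta+2C_0$ and $\norm{B_mw-B^*w}_2\le4C_0T$. Add the two bounds and average over $m$. With probability at least $1-J(4K+1)(pK)^{-2}\ge1-5J/(pK)$, we obtain
\begin{equation}\label{eq:gradient}
\sup_{w\in\W}\bigl\lVert\nabla R^*(w)-\tfrac1n\nabla CV(w)\bigr\rVert_\infty\le CT.
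\end{equation}
This event does not depend on the choice of $\hat w$, $w^*$ or $S$.

\medskip\noindent
\emph{Step 2: the two optimality conditions.} Since $w^*$ and $\hat w$ are minimizers over the convex set $\W$, we have $\ip{\nabla R^*(w^*)}{\Delta}\ge0\ge\ip{\nabla CV(\hat w)}{\Delta}$. Using in turn Lemma~\ref{lem:population}(ii), these two inequalities and \eqref{eq:gradient}, we get
\[
\kappa\norm{B^*\Delta}_2^2
\le\ip{\nabla R^*(\hat w)-\nabla R^*(w^*)}{\Delta}
\le\ip{\nabla R^*(\hat w)-\tfrac1n\nabla CV(\hat w)}{\Delta}
\le CT\norm{\Delta}_1.
\]
This is \eqref{eq:basic}.

\medskip\noindent
\emph{Step 3: the remaining values of $T$.} Let $b=\max_k\norm{\beta^*_{(k)}}_2\le K_\beta$. We always have $\norm{B^*\Delta}_2^2\le b^2\norm{\Delta}_1^2\le2K_\beta b\norm{\Delta}_1$, so \eqref{eq:basic} holds surely whenever $b\le CT$. If $T\ge1/2$, then $b\le2K_\beta T$. If $T<\eps_n$ and $q=0$, then $s_u=0$ and $b=0$. If $T<\eps_n$ and $q>0$, then $h_{q,u}<\eps_n$, and $b\le h_{q,u}\le h_{q,u}^{q/2}\eps_n^{1-q/2}=T$.

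\medskip\noindent
\emph{Step 4: compatibility.} The entries of $\Delta$ sum to zero and satisfy $-\Delta_k\le w^*_k$. Hence, for every $S$,
\begin{equation}\label{eq:cone}
\norm{\Delta}_1=2\sum_{k=1}^K\max(-\Delta_k,0)\le2\norm{\Delta_S}_1+2\norm{w^*_{S^c}}_1,
\end{equation}
which says exactly that $\Delta\in\mathbb C(S,w^*)$. If $\norm{\Delta}_1\le4\norm{w^*_{S^c}}_1$, then \eqref{eq:oracle} holds. Otherwise \eqref{eq:cone} gives $\norm{\Delta_S}_1>\norm{\Delta}_1/4>0$, and so, by \eqref{eq:basic},
\[
\phi^2(S)\le\frac{|S|\,\norm{B^*\Delta}_2^2}{\norm{\Delta_S}_1^2}\le\frac{16C_1|S|\,T}{\norm{\Delta}_1}.
\]
Rearranging gives \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:correct}}

\begin{proof}
Let $\alpha=\sum_{k\notin\mathcal K}\hat w_k$, and assume $\alpha>0$. Form $w^*$ from $\hat w$ by moving all the mass outside $\mathcal K$ to one index in $\mathcal K$. Then $B^*w^*=\beta^*$, so $w^*$ is an optimal weight. Moreover,
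\[
\norm{\hat w-w^*}_1=2\alpha,
\qquad
\norm{B^*(\hat w-w^*)}_2=\alpha\Bigl\lVert\sum_{k\notin\mathcal K}\frac{\hat w_k}{\alpha}\beta^*_{(k)}-\beta^*\Bigr\rVert_2\ge\alpha\tilde\phi.
\]
Thus \eqref{eq:basic} gives $\alpha^2\tilde\phi^2\le2C_1T\alpha$.
\end{proof}

\section{Two Useful Lemmas}\label{app:lem}

\begin{lemma}[Population gradient]\label{lem:population}
Under Assumptions~\ref{as:loss} and~\ref{as:cov}:
\begin{enumerate}
\item[(i)] $\norm{G(0)}_2\le C$, and $\norm{G(\beta)-G(\gamma)}_2\le C\norm{\beta-\gamma}_2$ for all $\beta,\gamma\in\R^p$;
\item[(ii)] $\ip{G(\beta)-G(\gamma)}{\beta-\gamma}\ge\kappa\norm{\beta-\gamma}_2^2$ whenever $\norm{\beta}_2,\norm{\gamma}_2\le K_\beta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Empirical gradient]\label{lem:uniform}
Let Assumptions~\ref{as:loss} and~\ref{as:cov} hold, with $K\ge2$ and $\eps_n\le1$. Let $B\in\R^{p\times K}$ be a fixed matrix whose columns have Euclidean norm at most $M$. For each $m\in[J]$, with probability at least $1-(pK)^{-2}$,
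\[
\sup_{w\in\W}\norm{B^\top G_m(Bw)-B^\top G(Bw)}_\infty\le C\eps_n,
\]
where $C$ may also depend on $M$.
\end{lemma}

The proof of Lemma~\ref{lem:uniform} uses the following three standard inequalities. In each, $r\ge1$, the sums run over $N$ indices, and the $\sigma_i$ are independent uniform signs, independent of everything else.

\medskip\noindent
\emph{Symmetrization} \citep[Lemma~2.3.1]{vdv1996}. For independent, identically distributed, integrable random functions $f_i$ that are continuous on $\W$,
\[
\Lr{\sup_{w}\Bigl|\sum_i\{f_i(w)-\E f_i(w)\}\Bigr|}\le2\Lr{\sup_w\Bigl|\sum_i\sigma_if_i(w)\Bigr|}.
\]

\noindent
\emph{Contraction} \citep[Theorem~4.12]{ledoux1991}. Let $\mathcal T\subset\R^N$ be bounded, let $\lambda_i\in\R$, and let $\varphi_i:\R\to\R$ be $|\lambda_i|$-Lipschitz with $\varphi_i(0)=0$. Then
\[
\Lr{\sup_{t\in\mathcal T}\Bigl|\sum_i\sigma_i\varphi_i(t_i)\Bigr|}\le2\Lr{\sup_{t\in\mathcal T}\Bigl|\sum_i\sigma_i\lambda_it_i\Bigr|}.
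\]
The cited statement has $\lambda_i=1$. For general $\lambda_i$, drop the indices with $\lambda_i=0$ and apply it to the functions $\varphi_i(\cdot/\lambda_i)$ at the points $\lambda_it_i$.

\medskip\noindent
\emph{Bernstein's inequality} \citep[Theorem~2.8.1, after integrating the tail bound]{vershynin2018}. For independent centered variables $\xi_i$ with $\norm{\xi_i}_{\psi_1}\le a$, and an absolute constant $C$,
\[
\Lr{\sum_i\xi_i}\le Ca\bigl(\sqrt{Nr}+r\bigr).
\]

\section{Proof of Lemmas}\label{app:prooflem}

\subsection{Proof of Lemma~\ref{lem:population}}

\begin{proof}
By Assumption~\ref{as:cov}, there is a constant $A$, depending only on $K_x$ and $K_y$, such that $\norm{L'(Y,0)}_{L^2}\le A$ and $\norm{\ip{\theta}{X}}_{L^4}\le A$ for every unit vector $\theta$. The Cauchy--Schwarz inequality gives $\ip{G(0)}{\theta}\le A^2$ and $\ip{G(\beta)-G(\gamma)}{\theta}\le L_uA^2\norm{\beta-\gamma}_2$. This proves (i).

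For (ii), put $u=\ip{\beta}{X}$, $v=\ip{\gamma}{X}$ and $\tau=2A^2K_\beta/\sqrt{\kappa_l}$. By Assumption~\ref{as:loss}, the number $\eta=\inf_{|\mu|\le\tau}\inf_yL''(y,\mu)$ is positive. We have, pointwise,
\[
\{L'(Y,u)-L'(Y,v)\}(u-v)\ge\eta\,(u-v)^2\Bigl(1-\frac{u^2+v^2}{\tau^2}\Bigr).
\]
Indeed, if $|u|,|v|\le\tau$, this follows from the mean value theorem. Otherwise the right side is nonpositive, and the left side is nonnegative by convexity. Now take expectations, using
\[
\E(u-v)^2\ge\kappa_l\norm{\beta-\gamma}_2^2,
\qquad
\E\bigl[(u-v)^2(u^2+v^2)\bigr]\le2A^4K_\beta^2\norm{\beta-\gamma}_2^2,
\]
where the second bound is Cauchy--Schwarz. This gives (ii) with $\kappa=\eta\kappa_l/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:uniform}}

\begin{proof}
All sums run over $i\in\I_m$. Put $Z_i=B^\top X_i\in\R^K$ and
\[
f_{ik}(w)=L'(Y_i,\ip{w}{Z_i})Z_{ik},
\qquad
D_k=\sup_{w\in\W}\Bigl|\sum_i\{f_{ik}(w)-\E f_{ik}(w)\}\Bigr|.
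\]
The quantity to be bounded is $\max_kD_k/n_1$. Take $r=2\log(pK)>1$. For any $K$ random variables $V_k$,
\begin{equation}\label{eq:max}
\bigl\lVert\max_k|V_k|\bigr\rVert_{L^r}\le K^{1/r}\max_k\norm{V_k}_{L^r}\le\sqrt e\,\max_k\norm{V_k}_{L^r}.
\end{equation}

Fix $k$ and write $f_{ik}(w)=L'(Y_i,0)Z_{ik}+\varphi_i(\ip{w}{Z_i})$, where
\[
\varphi_i(t)=\{L'(Y_i,t)-L'(Y_i,0)\}Z_{ik}.
\]
This function vanishes at zero and is $L_u|Z_{ik}|$-Lipschitz. Apply symmetrization, then the triangle inequality, and then contraction conditionally on the data with $\lambda_i=L_uZ_{ik}$. We obtain
\[
\norm{D_k}_{L^r}\le2\Lr{\sum_i\sigma_iL'(Y_i,0)Z_{ik}}+4L_u\Lr{\sup_{w\in\W}\Bigl|\sum_i\sigma_iZ_{ik}\ip{w}{Z_i}\Bigr|}.
\]
The last sum is linear in $w$, so the supremum is attained at a vertex and equals $\max_{l\in[K]}|\sum_i\sigma_iZ_{ik}Z_{il}|$. The summands $\sigma_iL'(Y_i,0)Z_{ik}$ and $\sigma_iZ_{ik}Z_{il}$ are centered. Their $\psi_1$ norms are at most $K_yK_xM$ and $K_x^2M^2$, because $\norm{UV}_{\psi_1}\le\norm{U}_{\psi_2}\norm{V}_{\psi_2}$ \citep[Lemma~2.7.7]{vershynin2018}. Bernstein's inequality and \eqref{eq:max}, used first over $l$ and then over $k$, now give
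\[
\bigl\lVert\max_kD_k\bigr\rVert_{L^r}\le C\bigl(\sqrt{n_1r}+r\bigr)\le Cn_1\eps_n,
\]
since $r/n_1=2J\eps_n^2$ and $\eps_n\le1$. By Markov's inequality, $\max_kD_k$ exceeds $e$ times this bound with probability at most $e^{-r}=(pK)^{-2}$.
\end{proof}

\end{document}
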